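\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{asp}{Assumption}

\newcommand{\be}{\bm{e}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bX}{\bm{X}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bgamma}{\bm{\gamma}}
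\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\bGamma}{\bm{\Gamma}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\sz}[1]{\langle#1\rangle}
\DeclareMathOperator{\Var}{Var}

\title{\bf The Sharp Sparsity Boundary for Inference on Multi-Stage Stationary Treatment Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-stage stationary treatment policy applies one randomized decision rule at every stage of care. With $d$ features and $n$ trial participants, one would like a confidence interval of length $n^{-1/2}$ for a single coefficient of the best such rule. Gao, Liu and Zeng state that this is possible when $(s+s_w)\log d=o(\sqrt n)$, where $s$ and $s_w$ are the sparsities of the policy and of the decorrelation vector. We show that their assumptions do not allow any procedure to reach this range, and we find the range that can be reached. Let $k=\min(s,s_w)$. For every fixed number of stages $T\ge2$, root-$n$ estimation is possible if and only if $ks\log d=O(\sqrt n)$ and $ks^6\log^3d=O(n^2)$. Up to logarithms, the largest admissible $s$ thus lies between $n^{1/4}$ and $n^{1/3}$. We also obtain the minimax rate, including its logarithmic factors, on a region containing this boundary. Once $s\ge(n/\log d)^{2/5}$, one coefficient is as hard to estimate as the whole coefficient vector, even if $s_w=1$. The lower bounds come from explicit two-stage randomized trials with bounded features and rewards. They are attained by a one-step estimator that selects the pilot policy and the decorrelation vector jointly.
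\end{abstract}

\section{Introduction}

A dynamic treatment regime tells a clinician, at each of several decision times, how to treat a patient in light of what has been recorded. When the same measurements recur at every visit, as they do in mobile health, it is convenient to use one rule throughout. \citet{gao2023} call such a rule a multi-stage stationary treatment policy (MSTP). They take the treatment probability to be a logistic function of $d$ features with a coefficient vector of unit length, and they ask for a confidence interval (CI) for one coefficient of the policy with the largest value. Such a CI indicates whether a feature is worth collecting. The data come from a micro-randomized trial (MRT), so the treatment probabilities in the study are known.

The usual tool for this task is to correct a sparse pilot estimator by one Newton step \citep{zhang2014,vandegeer2014,javanmard2014,ning2017}. Let $s$ be the sparsity of the parameter, and let $s_w$ be the sparsity of the vector that decorrelates the score of interest from the other scores. In generalized linear models with bounded features, the corrected estimator is asymptotically normal when
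\begin{equation}\label{equ:usual}
(s+s_w)\log d=o(\sqrt n).
\end{equation}
\citet{liang2022} use this condition for single-stage rules defined through a convex surrogate loss, and \citet{wu2021} study inference for single-stage rules with the help of a semiparametric outcome model. Theorem~3.2 of \citet{gao2023} asserts that (\ref{equ:usual}) also suffices for direct maximization of the value of an MSTP, with neither a surrogate nor an outcome model.

Existing lower bounds suggest that $\sqrt n/\log d$ is the natural limit. The minimax length of a CI for one coefficient is $n^{-1/2}+s\log d/n$ in sparse linear regression with unknown design covariance \citep{cai2017}, and there are analogous results for binary regression \citep{cai2023}. In linear problems it can even be enough that the smaller of the two sparsities lies below this limit \citep{javanmard2018,bradic2019}. Slower rates are known for decision thresholds defined by a discontinuous loss \citep{feng2022}. For general M-estimation in growing dimension $p$, \citet{andresen2014} show by example that $p^2/n$ is critical for the profile estimator, and \citet{andresen2014note} shows that $p^3/n$ becomes critical under weaker smoothness. These two examples concern a particular estimator. We are not aware of an earlier minimax lower bound for a coefficient of a smooth policy that is stronger than the regression bound.

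In this work we show that policy search has a different limit. Write
\begin{equation}\label{equ:rate}
k=\min(s,s_w),\qquad \lambda=\sqrt{\frac{\log d}{n}},\qquad
\beta_n=ks\lambda^2+\min\big\{\sqrt k\,s^3\lambda^3,\ \sqrt s\,\lambda\big\}.
\end{equation}
We prove that the minimax error for one coefficient is of order $n^{-1/2}+\beta_n$ when $ks\lambda\le1$, and at least of order $\lambda$ otherwise. The difference from regression has a simple source. For the logistic regression loss, the third derivative is dominated by the second \citep{bach2010}, and \citet[Condition C3]{liang2022} require this of their surrogate. A value function averages treatment effects of both signs. Their contributions can cancel in the Hessian and remain in the higher derivatives. With correlated features, the Taylor remainders are then governed by the $L_1$ error $s\lambda$ of the pilot, which is much larger than its $L_2$ error $\sqrt s\lambda$.

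There are three contributions.
(1) We prove a lower bound for all estimators and all CIs, using trials that satisfy the assumptions of \citet{gao2023}. It shows that their Theorem~3.2 does not hold as stated and cannot be repaired by changing the estimator.
(2) We construct an estimator that attains the bound. This gives a necessary and sufficient condition for root-$n$ inference, in which the two sparsities enter through the products $ks$ and $ks^6$.
(3) We show that one further assumption, a bound on the largest eigenvalue of the second moment matrix of the features, restores root-$n$ estimation under (\ref{equ:usual}).

Section~\ref{sec:method} sets up the problem and defines the estimator. Section~\ref{sec:theory} states the lower and upper bounds and derives the boundary. Section~\ref{sec:discussion} discusses what remains open. All proofs are in Appendix~\ref{sec:proof}.

\section{Methodology}\label{sec:method}

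We use the setting of \citet{gao2023}. The data are $n$ independent and identically distributed trajectories $\{\bX_t,A_t,R_t\}_{t=1}^T$, with features $\bX_t\in\bbR^d$, treatments $A_t\in\{-1,1\}$ and rewards $R_t\in\bbR$. No Markov property is assumed. We write $\{a:b\}$ for the integers from $a$ to $b$, and $\be_l$ for the $l$th unit vector of $\bbR^d$. We take $d\ge3$ and, for convenience, $n$ even.

\begin{asp}[Randomized trial]\label{asp:trial}
Consistency and sequential ignorability hold. Given the history $\bm H_t$ observed before it, $A_t$ is drawn with known probabilities $\mu_t(a|\bm H_t)\ge p_0>0$.
\end{asp}

Fix $\tau>0$ and put $f(x)=\tanh\{x/(2\tau)\}$. For $\btheta=(\theta_0,\bxi)\in\bbR\times\bbR^d$ with $\norm{\btheta}_2\le1$, the MSTP indexed by $\btheta$ is
\[
\pi^{\btheta}(a|\bX)=\frac{1}{1+\exp\{-a(\theta_0+\bX^\top\bxi)/\tau\}}=\frac{1+af(\theta_0+\bX^\top\bxi)}2 .
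\]
Its value $V(\btheta)$ is the expected total reward when $\pi^{\btheta}$ is used at all stages. Let $\btheta^*=(\theta_0^*,\bxi^*)$ maximize $V$. The target is $\theta_j^*$ for a given $j\in\{1:d\}$.

\subsection{Loss Function and Decorrelation Vector}

By Assumption~\ref{asp:trial}, the inverse probability weighted loss
\[
l(\btheta)=-\sum_{t=1}^TR_t\prod_{t'=1}^t\frac{\pi^{\btheta}(A_{t'}|\bX_{t'})}{\mu_{t'}(A_{t'}|\bm H_{t'})}
\]
has expectation $L(\btheta)=-V(\btheta)$. This is the loss of \citet{gao2023} with the working $Q$-functions set to zero, which is one of the choices they allow. Our lower bound covers every estimator, so augmentation cannot improve the rates below.

As in that paper, $\btheta^*$ will lie on the unit sphere, and we parametrize each hemisphere by $\bxi$ through $\theta_0=\pm(1-\norm{\bxi}_2^2)^{1/2}$. The symbol $\nabla$ always denotes differentiation in $\bxi$ along the hemisphere. Put
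\[
\Ib^*=\nabla^2L(\btheta^*),\qquad \bSigma^*=\Var\{\nabla l(\btheta^*)\},\qquad \bgamma^*=\Ib^{*-1}\be_j,\qquad \bv_j^*=\bgamma^*/\gamma_j^*.
\]
Thus $\bv_j^*$ is the unique vector with $j$th entry one for which $\Ib^*\bv_j^*$ is a multiple of $\be_j$. Its other entries, with signs reversed, form the decorrelation vector $\bw_j^*$ of \citet{ning2017}. The asymptotic variance in \citet[Theorem~3.2]{gao2023} equals $\bgamma^{*\top}\bSigma^*\bgamma^*$.

\subsection{Joint Estimation of the Policy and the Decorrelation Vector}

The usual procedure fixes a pilot and then estimates $\bgamma^*$ from the Hessian at the pilot. However, sparsity of $\bgamma^*$ is a property of the Hessian at $\btheta^*$, and it need not hold at the pilot. We therefore admit only those pilots at which a sparse solution exists.

Let $\ell$ and $\hat\bGamma$ be the averages of $l$ and of $\sum_t\bX_t\bX_t^\top$ over the first $n/2$ trajectories. Let $u,z,\kappa,s,s_w$ be as in Assumptions~\ref{asp:growth}--\ref{asp:sparse} below, and let $K$ be a large constant. Define $(\hat\btheta,\hat\bgamma)$ as a minimizer of $\ell(\btheta)$ over the compact set of pairs $(\btheta,\bgamma)$ that satisfy
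\begin{equation}\label{equ:program}
\begin{gathered}
\norm{\btheta}_2=1,\qquad \abs{\theta_0}\ge u,\qquad \norm{\bxi}_0\le s,\qquad \norm{\nabla\ell(\btheta)}_\infty\le K\lambda,\\
\norm{\bgamma}_0\le s_w+1,\qquad \norm{\bgamma}_2\le\kappa^{-1},\qquad \bgamma^\top\hat\bGamma\bgamma\le Tz^2\kappa^{-2},\qquad \norm{\nabla^2\ell(\btheta)\bgamma-\be_j}_\infty\le K\lambda.
\end{gathered}
\end{equation}
If the set is empty, take $\hat\btheta=(1,\bm0)$ and $\hat\bgamma=\bm0$. The last two constraints are modeled on the programs of \citet{javanmard2014} and \citet{ning2017}. Here they restrict $\btheta$ as well as $\bgamma$.

With $l_i$ the loss of trajectory $i$, the final estimator uses the second half of the sample:
\begin{equation}\label{equ:ose}
\tilde\theta_j=\hat\theta_j-\frac2n\sum_{i>n/2}\psi_i,\qquad \psi_i=\hat\bgamma^\top\nabla l_i(\hat\btheta).
\end{equation}
Let $\hat\sigma^2$ be the sample variance of the $\psi_i$. The purpose of (\ref{equ:program}) is to determine what is statistically possible. We do not claim that it can be solved in polynomial time.

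\section{Theoretical Results}\label{sec:theory}

The positive numbers $T,\tau,p_0,r,z,u,\kappa$ are fixed, while $d$ and the integers $s,s_w\ge1$ may grow with $n$. Recall $k$, $\lambda$ and $\beta_n$ from (\ref{equ:rate}).

\begin{asp}\label{asp:growth}
We have $\norm{\btheta^*}_2=1$, $\abs{\theta_0^*}\ge u$, and $V(\btheta^*)-V(\btheta)\ge\frac\kappa2\norm{\btheta-\btheta^*}_2^2$ whenever $\norm{\btheta}_2\le1$. The smallest eigenvalue of $\bSigma^*$ is at least $\kappa$.
\end{asp}

\begin{asp}\label{asp:bounded}
For every $t$, almost surely $\abs{R_t}\le r$, $\norm{\bX_t}_\infty\le z$ and $\abs{\bv_j^{*\top}\bX_t}\le z$.
\end{asp}

\begin{asp}\label{asp:sparse}
We have $\norm{\bxi^*}_0\le s$ and $\norm{\bw_j^*}_0\le s_w$.
\end{asp}

Let $\cM(s,s_w)$ be the class of trials that satisfy Assumptions~\ref{asp:trial}--\ref{asp:sparse}. Assumption~6 of \citet{gao2023} is the growth inequality of our Assumption~\ref{asp:growth}, required only locally along the sphere. We impose it globally so that the lower bound cannot be attributed to a distant, nearly optimal policy. When (\ref{equ:usual}) holds, every sequence of trials in $\cM(s,s_w)$ satisfies their Assumptions~1--7 with zero working $Q$-functions and with constants that do not depend on $n$.

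\begin{thm}[Lower bound]\label{thm:lower}
Let $T\ge2$, $z\ge2$, $u\le1/2$ and $\epsilon\in(0,1)$. There are positive constants $\kappa_0=\kappa_0(\tau,r)$, $c=c(\tau,\epsilon)$ and $d_0=d_0(\tau,\epsilon)$ with the following property. Suppose that $\kappa\le\kappa_0$, $d\ge d_0$, $s\le d^{1-\epsilon}$ and $ks\lambda\le1$. Then every estimator $\check\theta_j$ satisfies
\[
\sup_{\bbP\in\cM(s,s_w)}\bbP\big\{\abs{\check\theta_j-\theta_j^*}\ge c(n^{-1/2}+\beta_n)\big\}\ge0.45 .
\]
Every CI with coverage at least $0.9$ on $\cM(s,s_w)$ has, under some trial in the class, length at least $c(n^{-1/2}+\beta_n)$ with probability at least $0.7$. If instead $\lambda\le1<ks\lambda$, both statements hold with $\beta_n$ replaced by $\lambda$.
\end{thm}

The trials in the proof randomize with probability $1/2$ and use only two stages. Their features come in strongly correlated blocks. A change of order $\lambda$ in the mean reward, attached to one unknown block, cannot be detected. This part is the classical mixture argument \citep{ingster2003}. The change moves $s$ coefficients by about $\lambda$ each, and hence moves the linear predictor by about $s\lambda$. The main work is to pass this movement on to $\theta_j^*$ while keeping $\bw_j^*$ exactly sparse and $\btheta^*$ globally optimal. The second stage is useful here because it lets the value function contain squares.

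\begin{thm}[Upper bound]\label{thm:upper}
For every sufficiently large $K$ there are positive constants $c_1$ and $C$, depending only on $K$ and the fixed constants, with the following property. If $(s+s_w)\lambda\le c_1$, then under every trial in $\cM(s,s_w)$ we have $\norm{\hat\btheta-\btheta^*}_2\le C\sqrt s\lambda$ with probability at least $1-C/d$. If also $ks\lambda\le1$, then for every $x>0$,
\[
\sup_{\bbP\in\cM(s,s_w)}\bbP\big\{\abs{\tilde\theta_j-\theta_j^*}>C(xn^{-1/2}+\beta_n)\big\}\le x^{-2}+C/d .
\]
\end{thm}

Together, the two theorems give the minimax rate when $ks\lambda\le1$. They also give the boundary for root-$n$ inference without that restriction.

\begin{cor}[Sparsity boundary]\label{cor:boundary}
Let the constants be as in Theorem~\ref{thm:lower}. Suppose that $d\to\infty$, $s\le d^{1-\epsilon}$ and $(s+s_w)\lambda\to0$. An estimator with error $O_{\bbP}(n^{-1/2})$ uniformly over $\cM(s,s_w)$ exists if and only if
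\begin{equation}\label{equ:boundary}
ks\log d=O(\sqrt n)\qquad\text{and}\qquad ks^6\log^3d=O(n^2).
\end{equation}
The same condition is necessary and sufficient for a CI that has coverage at least $0.9$ for all large $n$ and length $O_{\bbP}(n^{-1/2})$, both uniformly over the class.
\end{cor}

The requirement $(s+s_w)\lambda\to0$ is weaker than (\ref{equ:usual}). Table~\ref{tab:phase} displays (\ref{equ:boundary}) on the polynomial scale, where the boundary has three linear pieces.

\begin{table}[ht]
\centering
\begin{tabular}{cc}
\toprule
Decorrelation sparsity $s_w=n^{\alpha}$ & Critical policy sparsity $s$\\
\midrule
$0\le\alpha\le1/5$ & $n^{1/3-\alpha/6}$\\
$1/5\le\alpha\le1/4$ & $n^{1/2-\alpha}$\\
$1/4\le\alpha<1/2$ & $n^{1/4}$\\
\bottomrule
\end{tabular}
\caption{The boundary for root-$n$ inference, up to logarithms, when $d$ is polynomial in $n$. Condition (\ref{equ:usual}) would give $n^{1/2}$ in every row.}
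\label{tab:phase}
\end{table}

If $(n/\log d)^{2/5}\le s\le1/\lambda$, then $s^3\lambda^3\ge\sqrt s\lambda$. Theorem~\ref{thm:lower} with $s_w=1$ then gives the lower bound $\sqrt s\lambda$ for one coefficient, which is the rate at which $\hat\btheta$ estimates the entire vector. In this range no debiasing method improves on the rate of the pilot.

For a concrete case, take $d=n$, $s=\lceil n^{2/5}\rceil$ and $s_w=1$. Condition (\ref{equ:usual}) holds, and $\bgamma^{*\top}\bSigma^*\bgamma^*$ is bounded on the class by (\ref{equ:gamma}) below. Yet every estimator has error at least of order $n^{-3/10}\sqrt{\log n}$, with probability at least $0.45$, along some sequence of trials. This contradicts Theorem~3.2 of \citet{gao2023}. The proof in their Appendix~D.2 bounds a third derivative of the loss by a multiple of the Hessian quadratic form, and boundedness of the variables does not imply that inequality.

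Strictly inside the boundary, normal CIs are available.

\begin{thm}[Asymptotic normality]\label{thm:clt}
Suppose that $d\to\infty$, $(s+s_w)\lambda\to0$, and (\ref{equ:boundary}) holds with $o$ in place of $O$. Then along every sequence of trials in $\cM(s,s_w)$,
\[
\sqrt{n/2}\,(\tilde\theta_j-\theta_j^*)/\hat\sigma\Rightarrow N(0,1).
\]
If also $s_w\le s$, let $\bar\theta_j$ be the average of $\tilde\theta_j$ and its counterpart with the two halves of the sample exchanged. Then $\sqrt n(\bar\theta_j-\theta_j^*)/(\bgamma^{*\top}\bSigma^*\bgamma^*)^{1/2}\Rightarrow N(0,1)$.
\end{thm}

Our last result confirms that strong correlation among the features causes the loss of range. Its proof is the standard argument with an $L_2$ remainder.

\begin{prop}\label{prop:repair}
Suppose in addition that the largest eigenvalue of $\bGamma=\sum_t\bbE\bX_t\bX_t^\top$ is at most a fixed constant. Then Theorem~\ref{thm:upper} holds with $s\log d/n$ in place of $\beta_n$ and without the condition $ks\lambda\le1$.
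\end{prop}

\section{Discussion}\label{sec:discussion}

We have determined when a coefficient of the optimal MSTP can be estimated at the root-$n$ rate under boundedness, sparsity and quadratic growth of the value. The obstruction appears with two stages, known randomization and a fixed scaling parameter $\tau$. It is therefore separate from the known difficulties caused by long horizons, estimated propensities and deterministic rules. In applications, sparsity of the fitted policy does not by itself justify a debiased CI, and the correlation of the features should be examined as well.

Several questions remain. When $ks\lambda>1$ and $s<(n/\log d)^{2/5}$, we have shown that root-$n$ estimation is impossible, but we have not found the exact rate throughout this region. The lower bound needs $T\ge2$ and $s_w\ge1$. Our examples satisfy the one-point growth condition of \citet{gao2023}, and we do not claim that they are concave on a ball of fixed radius. That stronger condition may lead to another boundary. Finally, the estimator (\ref{equ:ose}) uses the two sparsity levels and a combinatorial search, so it would be useful to know what a tractable, adaptive method can achieve.

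\appendix
\section{Theoretical Proofs}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In this subsection, $C$ and the constants implied by $O(\cdot)$ and $\asymp$ depend only on $\tau$. We work on the upper hemisphere, and $\partial_0$ denotes the partial derivative in $\theta_0$ with $\bxi$ held fixed. The first lemma turns stationarity into global quadratic growth.

\begin{lem}\label{lem:growth}
There is $\eta=\eta(\tau)>0$ with the following property. Let $W(\btheta)=f(\theta_0)+\Lambda(\btheta)-S(\btheta)$, where $\Lambda$ and $S$ are smooth on $\bbR^{d+1}$. Let $\btheta^\circ$ be a unit vector with $\theta_0^\circ\ge1-\eta$ and $\nabla W(\btheta^\circ)=\bm0$. Suppose that $S\ge0$, $S(\btheta^\circ)=0$ and $\abs{\partial_0\Lambda(\btheta^\circ)}\le\eta$. Suppose also that on the unit ball $\Lambda$ differs from its first-order Taylor polynomial at $\btheta^\circ$ by at most $\eta\norm{\btheta-\btheta^\circ}_2^2$. Then
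\[
W(\btheta^\circ)-W(\btheta)\ge\tfrac14f'(1)\norm{\btheta-\btheta^\circ}_2^2\qquad\text{whenever }\norm{\btheta}_2\le1.
\]
\end{lem}

\begin{proof}
We first check that $f$ lies below its tangent at $\theta_0^\circ$ on $[-1,1]$. On $[0,1]$ this follows from concavity. At $-1$ it holds strictly when $\theta_0^\circ=1$, because $f'(1)<f(1)$, and hence it holds when $\eta$ is small. On $[-1,0]$ it then follows from convexity.

All first partial derivatives of $S$ vanish at its minimizer $\btheta^\circ$. By stationarity on the sphere, the gradient of $f(\theta_0)+\Lambda$ in $\bbR^{d+1}$ at $\btheta^\circ$ is $\zeta\btheta^\circ$, where $\zeta=\{f'(\theta_0^\circ)+\partial_0\Lambda(\btheta^\circ)\}/\theta_0^\circ\ge f'(1)-\eta$. On the unit ball, $\btheta^{\circ\top}(\btheta-\btheta^\circ)\le-\frac12\norm{\btheta-\btheta^\circ}_2^2$. Thus $W(\btheta)-W(\btheta^\circ)\le(\eta-\zeta/2)\norm{\btheta-\btheta^\circ}_2^2$, and it suffices to take $\eta\le f'(1)/6$.
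\end{proof}

\paragraph{Construction of the value functions.}
Define two functions, which also depend on $\theta_0$, by
\[
F(x)=\frac{f(\theta_0+x)-f(\theta_0-x)}{2f'(1)},\qquad
G(x,x')=\frac1{4f''(1)}\sum_{\sigma,\sigma'\in\{-1,1\}}\sigma\sigma'f(\theta_0+\sigma x+\sigma'x').
\]
Note that $f''(1)\ne0$. The function $F$ is odd, and $G$ is symmetric and odd in each argument. Writing the differences as integrals of $f'$ and $f''$ gives
\begin{equation}\label{equ:FG}
F(x)=x\tilde F(\theta_0,x),\qquad G(x,x')=xx'\tilde G(\theta_0,x,x'),\qquad \tilde F(1,0)=\tilde G(1,0,0)=1,
\end{equation}
where $\tilde F$, $\tilde G$ and their derivatives of any fixed order are bounded.

Assume that $ks\lambda\le1$. Let $c_0>0$ be a small constant depending on $\tau$ and $\epsilon$, and put
\[
\lambda_0=c_0\lambda,\qquad h=s\lambda_0,\qquad \vartheta=(1-s\lambda_0^2)^{1/2},\qquad \chi=\min\Big\{1,\frac{c_0}{\sqrt{ks}\,h^2}\Big\}.
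\]
Then $\lambda_0\le h\le kh\le c_0$ and $\vartheta=1+O(h^2)$. Let $h_1=F(h)$ and $h_2=G(h,h)$, evaluated at $\theta_0=\vartheta$. By (\ref{equ:FG}), $h_1=h\{1+O(h)\}$ and $h_2=h^2\{1+O(h)\}$.

Let $M=\lfloor(d-1)/(2s)\rfloor$. Choose disjoint subsets $I_1,J_1,\dots,I_M,J_M$ of $\{1:d\}\setminus\{j\}$ with $\abs{I_b}=k$ and $\abs{J_b}=s$. For $Z\in\{-1,1\}^M$, define the linear forms
\[
y_Z=\sum_{b=1}^MZ_b\sum_{l\in I_b}\theta_l,\qquad m_Z=\sum_{b=1}^MZ_b\sum_{l\in J_b}\theta_l .
\]
Let $Z'$ and $Z''$ be independent and uniform on $\{-1,1\}^M$, and set $Z_b=Z_b'Z_b''$, so that $Z$ is also uniform. Write $E$ for expectation over these signs. By the Cauchy--Schwarz inequality,
\begin{equation}\label{equ:forms}
Ey_Z^2\le k\sum_{l\ne0,j}\theta_l^2,\qquad Em_Z^2\le s\sum_{l\ne0,j}\theta_l^2 .
\end{equation}
For numbers $a$ and $\lambda_1$ to be chosen, set
\begin{align*}
P_1&=F(\theta_j)+ah_2-N,\qquad N=E\{G(y_Z,m_Z)+aG(m_Z,m_Z)\},\\
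P_2&=k^{-1/2}F(y_Z)+\chi\{G(m_{Z'},m_{Z''})-(h_2/h_1)F(m_Z)\},\\
P_3&=k^{-1/2}\{F(y_Z)+(k/s)F(m_Z)\}.
\end{align*}
Up to scaling and additive constants, our value functions will be
\begin{align*}
W_0&=f(\theta_0)-\tfrac12P_1^2-\tfrac12EP_2^2-\tfrac12EP_3^2,\\
W_b&=f(\theta_0)+\lambda_1E\{Z_bF(m_Z)\}-\tfrac12P_1^2-\tfrac12EP_2^2-\tfrac12E\big(P_3-\sqrt k\,h_1Z_b/s\big)^2,\qquad b\in\{1:M\}.
\end{align*}
The square of $P_1$ moves the optimal $\theta_j$ by an amount of order $ah^2$. The squares of $P_2$ and $P_3$ couple $I_b$ with $J_b$, so that decorrelating against $I_b$ alone is enough. The strength of this coupling determines $a$.

\begin{lem}[The alternatives]\label{lem:alt}
For $b\in\{1:M\}$, let $\bp$ and $\bq$ be the indicator vectors of $I_b$ and $J_b$, and let $\btheta^{(b)}=(\vartheta,\lambda_0\bq)$. If $c_0$ is small enough, there are numbers
\[
\lambda_1\asymp\lambda_0,\qquad \omega\asymp h,\qquad a\asymp\chi\sqrt k\,h+k/s,
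\]
not depending on $b$, such that $W_b$ satisfies the conclusion of Lemma~\ref{lem:growth} at $\btheta^{(b)}$, and $\nabla^2W_b(\btheta^{(b)})(\be_j+\omega\bp)$ is a multiple of $\be_j$.
\end{lem}

\begin{proof}
At $\btheta^{(b)}$ we have $\theta_j=y_Z=0$ and $m_Z=Z_bh$. Hence $F(m_Z)=Z_bh_1$, $G(m_Z,m_Z)=h_2$ and $G(m_{Z'},m_{Z''})=Z_bh_2$. All three squared expressions in $W_b$ therefore vanish at $\btheta^{(b)}$, for every value of the signs and of $a$.

We next compute gradients at $\btheta^{(b)}$, where $\nabla\theta_0=-(\lambda_0/\vartheta)\bq$. Let $\mathsf D=\partial/\partial x-(\lambda_0/\vartheta)\partial_0$, and define at $\theta_0=\vartheta$
\begin{align*}
\phi_1&=\tilde F(\vartheta,0)=1+O(h),&\phi_2&=h\tilde G(\vartheta,0,h)=h\{1+O(h)\},\\
\phi_3&=\mathsf D\{G(x,x)\}|_{x=h}=2h\{1+O(h)\},&\phi_4&=\mathsf DF(x)|_{x=h}=1+O(h).
\end{align*}
By the parities of $F$ and $G$ and the independence of the signs across blocks,
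\begin{equation}\label{equ:grads}
\begin{gathered}
\nabla F(\theta_j)=\phi_1\be_j,\qquad E\{Z_b\nabla F(y_Z)\}=\phi_1\bp,\qquad E\nabla G(y_Z,m_Z)=\phi_2\bp,\\
E\nabla G(m_Z,m_Z)=E\{Z_b\nabla G(m_{Z'},m_{Z''})\}=\phi_3\bq,\qquad E\{Z_b\nabla F(m_Z)\}=\phi_4\bq .
\end{gathered}
\end{equation}
For example, let $G_1$ be the derivative of $G$ in its first argument. With $\theta_0$ held fixed, the derivative of $G(m_{Z'},m_{Z''})$ in a coordinate of $J_{b'}$ is $(Z'_{b'}Z''_b+Z''_{b'}Z'_b)G_1(h,h)$. After multiplication by $Z_b=Z_b'Z_b''$, its expectation is $2G_1(h,h)$ if $b'=b$ and zero otherwise. The dependence on $\theta_0$ adds $-(\lambda_0/\vartheta)\partial_0G(h,h)\bq$.

It follows that $\nabla W_b(\btheta^{(b)})=\{\lambda_1\phi_4-f'(\vartheta)\lambda_0/\vartheta\}\bq$, which vanishes for $\lambda_1=f'(\vartheta)\lambda_0/(\vartheta\phi_4)$. Put $\Lambda=\lambda_1E\{Z_bF(m_Z)\}$. By (\ref{equ:forms}), its Hessian in $\bbR^{d+1}$ has operator norm at most $C\lambda_1s=O(h)$ everywhere. Also $\partial_0\Lambda=O(\lambda_0)$. Lemma~\ref{lem:growth} now applies, with $S$ equal to half the sum of the three squared terms.

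It remains to compute $\Hb=-\nabla^2W_b(\btheta^{(b)})$ in the directions $\be_j$ and $\bp$. The function $f(\theta_0)+\Lambda$ depends on the coordinates in $\{j\}\cup I_b$ only through $\theta_0$, and these coordinates are zero at $\btheta^{(b)}$. Its negative Hessian therefore multiplies both $\be_j$ and $\bp$ by
\[
\zeta=\{f'(\vartheta)+\partial_0\Lambda(\btheta^{(b)})\}/\vartheta=f'(1)+O(h).
\]
Since the squared expressions vanish, they contribute $\nabla P_1\nabla P_1^\top+E\nabla P_2\nabla P_2^\top+E\nabla P_3\nabla P_3^\top$ to $\Hb$. For $i=2,3$ we have $\be_j^\top\nabla P_i=0$ and $\bp^\top\nabla P_i=\sqrt k\,\phi_1Z_b$. By (\ref{equ:grads}),
\[
\nabla P_1=\phi_1\be_j-\phi_2\bp-a\phi_3\bq,\qquad
\sqrt k\,E\{Z_b(\nabla P_2+\nabla P_3)\}=2\phi_1\bp+\phi_5\bq,
\]
where
\[
\phi_5=\chi\sqrt k\,(\phi_3-h_2\phi_4/h_1)+k\phi_4/s\asymp\chi\sqrt k\,h+k/s .
\]
Consequently,
\[
\Hb(\be_j+\omega\bp)=\zeta\be_j+(\phi_1-\omega k\phi_2)(\phi_1\be_j-\phi_2\bp-a\phi_3\bq)+\omega(\zeta+2\phi_1^2)\bp+\omega\phi_1\phi_5\bq .
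\]
The coefficients of $\bp$ and $\bq$ both vanish when
\[
\omega=\frac{\phi_1\phi_2}{\zeta+2\phi_1^2+k\phi_2^2},\qquad a=\frac{\phi_1\phi_2\phi_5}{(\zeta+2\phi_1^2)\phi_3}.
\]
The right-hand sides depend on neither $a$ nor $b$, and they have the stated orders.
\end{proof}

We fix these values of $\lambda_1$ and $a$. Note that $a=O(1)$.

\begin{lem}[The null]\label{lem:null}
If $c_0$ is small enough, there is $x_0$ with $\abs{x_0}\asymp ah^2$ such that $W_0$ satisfies the conclusion of Lemma~\ref{lem:growth} at $\btheta^{(0)}=((1-x_0^2)^{1/2},x_0\be_j)$. Moreover, $\nabla^2W_0(\btheta^{(0)})\be_j$ is a multiple of $\be_j$.
\end{lem}

\begin{proof}
By (\ref{equ:FG}) and (\ref{equ:forms}),
\begin{equation}\label{equ:N}
\abs{N}\le C(\sqrt{ks}+as)\sum_{l\ne0,j}\theta_l^2 .
\end{equation}
On the axis $\bxi=x\be_j$, the quantities $N$, $\nabla N$, $P_2$ and $P_3$ thus all vanish. Hence $\nabla W_0$ is a multiple of $\be_j$ at every point of the axis. Differentiating in $x$ gives the claim about the Hessian. For small $x$, the multiple is
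\[
\frac{d}{dx}\Big[f\big(\sqrt{1-x^2}\big)-\tfrac12\{F(x)+ah_2\}^2\Big]=-\{1+f'(1)\}x-ah_2+O(x^2).
\]
This is negative at $0$ and positive at $-ah_2$. It has a root $x_0$ between these points, and the expansion gives $\abs{x_0}\asymp ah^2$.

Let $P_1^\circ=P_1(\btheta^{(0)})=O(ah^2)$. Up to an additive constant, $W_0=f(\theta_0)+\Lambda-S$ with
\[
\Lambda=-P_1^\circ\{F(\theta_j)-N\},\qquad S=\tfrac12(P_1-P_1^\circ)^2+\tfrac12EP_2^2+\tfrac12EP_3^2 .
\]
Since $F$ has bounded derivatives, (\ref{equ:N}) shows that the conditions on $\Lambda$ in Lemma~\ref{lem:growth} hold once $ah^2(\sqrt{ks}+as)$ is small. This quantity equals $(ah\sqrt s)(\sqrt k\,h)+(ah\sqrt s)^2$. It is $O(c_0^2)$, because the choice of $\chi$ gives
\[
ah\sqrt s\le C\big(\chi\sqrt{ks}\,h^2+kh/\sqrt s\big)\le Cc_0 .\qedhere
\]
\end{proof}

\begin{lem}[Realization as trials]\label{lem:trial}
There are trials $\bbP_0,\dots,\bbP_M$ with $\mu_t\equiv1/2$, and constants $c_V,\kappa_1>0$ depending only on $\tau$ and $r$, such that the following hold.
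\begin{enumerate}
\item[(a)] The value function of $\bbP_b$ is $c_VW_b$ plus a constant.
\item[(b)] We have $\abs{R_t}\le r$, $\norm{\bX_t}_\infty\le2$ and $\abs{X_{t,j}}\le1$. The smallest eigenvalue of $\bSigma^*$ is at least $\kappa_1$.
\item[(c)] The chi-square divergence of $M^{-1}\sum_{b=1}^M\bbP_b^{\otimes n}$ from $\bbP_0^{\otimes n}$ is at most $M^{-1}\exp(Cn\lambda_0^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
Up to a constant,
\[
W_b-W_0=E\big[Z_b\big\{(h_1/s)F(y_Z)+(\lambda_1+kh_1/s^2)F(m_Z)\big\}\big],
\]
and both coefficients are $O(\lambda_0)$. Now expand the squares in $W_0$ and insert the definitions of $F$ and $G$. To write $N^2$ as a single expectation, use $Z'$ in one factor and $Z''$ in the other. With the convention $Z_0=0$, we obtain for every $b\in\{0:M\}$
\begin{equation}\label{equ:expand}
W_b=\text{constant}+\sum_{i=1}^{i_0}E\Big[(\alpha_i+\alpha_i'Z_b)\,f\big(\theta_0+\bX_1^{(i)\top}\bxi\big)\,f\big(\theta_0+\bX_2^{(i)\top}\bxi\big)^{\nu_i}\Big].
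\end{equation}
Here $i_0$ is an absolute constant, $\nu_i\in\{0,1\}$, and the nonrandom coefficients satisfy $\abs{\alpha_i}\le C$ and $\abs{\alpha_i'}\le C\lambda_0$. The vectors $\bX_t^{(i)}$ are functions of $(Z',Z'')$, with entries in $[-2,2]$ and $j$th entry in $[-1,1]$. None of these objects depends on $b$. Choose $c_2=c_2(\tau)>0$ with $c_2(\abs{\alpha_i}+\abs{\alpha_i'})\le1/2$ for all $i$.

Each participant has independent latent variables $Z'$, $Z''$ and $\iota$, where $\iota$ is uniform on $\{0:i_0\}$. The treatments are independent fair signs. If $\iota=i\ge1$, let $\bX_t=\bX_t^{(i)}$ for $t=1,2$, and let $R_2\in\{-r,r\}$ have conditional mean
\[
rc_2(\alpha_i+\alpha_i'Z_b)A_1A_2^{\nu_i}
\]
under $\bbP_b$. If $\iota=0$, let $\bX_1$ be uniform on $\{-1,1\}^d$, and let $R_1/r$ be an independent fair sign. All other features and rewards are zero. Assumption~\ref{asp:trial} holds by construction.

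Under $\pi^{\btheta}$, the treatments are conditionally independent given the latent variables and features, with means $f(\theta_0+\bX_t^\top\bxi)$. Thus (\ref{equ:expand}) gives (a) with $c_V=rc_2/(i_0+1)$. In particular, $\btheta^*=\btheta^{(b)}$ under $\bbP_b$.

In (b), only the eigenvalue bound needs proof. On the event $\iota=0$, for any $\bx\in\bbR^d$,
\[
\bx^\top\nabla l(\btheta^*)=-R_1A_1f'(\theta_0^*+\bX_1^\top\bxi^*)\,(\bx^\top\bX_1-\bx^\top\bxi^*/\theta_0^*).
\]
Since $\norm{\bxi^*}_1\le1$ and $\bbE\nabla l(\btheta^*)=\bm0$, we get $\bx^\top\bSigma^*\bx\ge r^2f'(2)^2\norm{\bx}_2^2/(i_0+1)$.

For (c), we add the latent variables to the data, which cannot decrease the divergence. For $b,b'\ge1$, the likelihood ratios of one participant satisfy
\[
\bbE_0\Big[\frac{d\bbP_b}{d\bbP_0}\frac{d\bbP_{b'}}{d\bbP_0}\Big]=1+\frac{E(Z_bZ_{b'})}{i_0+1}\sum_{i=1}^{i_0}\frac{(c_2\alpha_i')^2}{1-(c_2\alpha_i)^2}.
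\]
This equals one if $b\ne b'$, and is at most $1+C\lambda_0^2$ if $b=b'$. Raising it to the power $n$, averaging over $b$ and $b'$, and subtracting one proves (c).
\end{proof}

These lemmas combine to give the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $ks\lambda\le1$. By Lemmas~\ref{lem:alt}--\ref{lem:trial}, every $\bbP_b$ satisfies Assumption~\ref{asp:growth} when $\kappa\le\min\{c_Vf'(1)/2,\kappa_1\}$. Under $\bbP_0$ we have $\norm{\bxi^*}_0=1$ and $\bv_j^*=\be_j$. Under $\bbP_b$ with $b\ge1$ we have $\norm{\bxi^*}_0=s$ and $\bv_j^*=\be_j+\omega\bp$. Hence $\norm{\bw_j^*}_0=k\le s_w$ and $\abs{\bv_j^{*\top}\bX_t}\le1+2k\omega\le2$ for small $c_0$. All the trials therefore belong to $\cM(s,s_w)$.

The target is $x_0$ under $\bbP_0$ and zero under every other $\bbP_b$. By Lemmas~\ref{lem:alt} and~\ref{lem:null},
\[
\abs{x_0}\asymp\chi\sqrt k\,h^3+kh^2/s=\min\{\sqrt k\,h^3,\,c_0h/\sqrt s\}+ks\lambda_0^2\ge c_0^3\beta_n .
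\]
For large $d$ we have $M\ge d^\epsilon/4$, so the divergence in Lemma~\ref{lem:trial}(c) is at most $4d^{Cc_0^2-\epsilon}$. Choose $c_0$ with $Cc_0^2\le\epsilon/2$, and then take $d_0$ large. The total variation distance between $\bbP_0^{\otimes n}$ and the mixture is then at most $0.1$. For any estimator, the probabilities of an error of at least $\abs{x_0}/2$ under these two laws sum to at least $0.9$. A CI with coverage $0.9$ contains both $x_0$ and $0$ with probability at least $0.7$ under $\bbP_0$. This proves both claims for the term $\beta_n$.

For the term $n^{-1/2}$, use the two functions $f(\theta_0)+\lambda_2F(\theta_j)$ with $\lambda_2\in\{0,c_0n^{-1/2}\}$. On the axis $\bxi=x\be_j$, the gradient is $\{-f'(1)x+\lambda_2+O(x^2)\}\be_j$. It vanishes at $x=0$ in the first case and at some $x\asymp c_0n^{-1/2}$ in the second. Lemma~\ref{lem:growth} applies at these points with $S=0$, and $\bv_j^*=\be_j$. The recipe of Lemma~\ref{lem:trial}, with $Z_b$ replaced by $0$ and $1$, gives two trials that lie in the class when $\kappa_0$ is small. Their $n$-fold products have chi-square divergence at most $\exp(Cc_0^2)-1$, so the same testing argument applies. The larger of the two lower bounds is at least half their sum.

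Suppose now that $\lambda\le1<ks\lambda$. Starting from $(k',s')=(1,1)$, increase $s'$ to $s$ and then $k'$ to $k$, in unit steps. Each step at most doubles $k's'$, so some pair on this path has $k'\le s'$ and $1/2<k's'\lambda\le1$. Apply the first part to $\cM(s',k')\subset\cM(s,s_w)$, and note that $k's'\lambda^2>\lambda/2$.
\end{proof}

\subsection{Derivatives of the Loss Function}

From now on we fix a trial in $\cM(s,s_w)$. Constants may depend on $T,\tau,p_0,r,z,u,\kappa$ and, from Lemma~\ref{lem:pilot} on, on $K$. Let $\cN=\{\bxi:\norm{\bxi-\bxi^*}_1\le u^2/4\}$. On $\cN$ we regard $l$, $\ell$ and $L$ as functions of $\bxi$, using the hemisphere that contains $\btheta^*$. There $\abs{\theta_0}\ge u/2$, so the derivatives of $\theta_0$ in $\bxi$ have bounded Euclidean operator norms.

The loss $l$ is a function of the $T$ numbers $\theta_0+\bX_t^\top\bxi$ with uniformly bounded derivatives of each fixed order. By the chain rule, for $\bxi\in\cN$ and $q\le4$,
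\begin{equation}\label{equ:deriv}
\big|\nabla^ql(\bxi)[\bx_1,\dots,\bx_q]\big|\le C\prod_{i=1}^q\sz{\bx_i},\qquad\text{where }\sz{\bx}=\norm{\bx}_2+\sum_{t=1}^T\abs{\bX_t^\top\bx}\le C\norm{\bx}_1 .
\end{equation}
Assumption~\ref{asp:growth} gives $\nabla L(\bxi^*)=\bm0$ and $\norm{\bx}_*^2:=\bx^\top\Ib^*\bx\ge\kappa\norm{\bx}_2^2$. Also $\gamma_j^*\ge1/I^*_{jj}$ and $\bgamma^*=\gamma_j^*\bv_j^*$. Therefore
\begin{equation}\label{equ:gamma}
C^{-1}\le\gamma_j^*\le\norm{\bgamma^*}_2\le\kappa^{-1},\qquad \abs{\bX_t^\top\bgamma^*}\le z/\kappa,\qquad \sz{\bgamma^*}\le C,\qquad C^{-1}\le\bgamma^{*\top}\bSigma^*\bgamma^*\le C .
\end{equation}

The tensor $\cT=\nabla^3L(\bxi^*)$ need not be dominated by the Hessian. Optimality of $\btheta^*$ does give a bound by the square root of the Hessian, and this is the origin of the factor $\sqrt k$ in $\beta_n$. The argument parallels the classical inequality for nonnegative smooth functions in \citet{glaeser1963}.

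\begin{lem}\label{lem:cubic}
For all $\bx,\bx'\in\bbR^d$,
\[
\abs{\cT[\bx,\bx',\bx']}\le C\big(\norm{\bx}_*\norm{\bx'}_1^2+\norm{\bx}_1\norm{\bx'}_1\norm{\bx'}_*\big).
\]
\end{lem}

\begin{proof}
Write $\cT(\bx)=\cT[\bx,\bx,\bx]$, and let $0<\norm{\bx}_1\le2$. For $\abs{y}\le u^2/8$, optimality and (\ref{equ:deriv}) give
\[
0\le L(\bxi^*+y\bx)-L(\bxi^*)\le\tfrac12y^2\norm{\bx}_*^2+\tfrac16y^3\cT(\bx)+Cy^4 .
\]
Since $\norm{\bx}_*\le C$, we may take $\abs{y}$ to be a small fixed multiple of $\norm{\bx}_*$, with sign opposite to that of $\cT(\bx)$. This gives $\abs{\cT(\bx)}\le C\norm{\bx}_*$. The identity $6\cT[\bx,\bx',\bx']=\cT(\bx+\bx')+\cT(\bx-\bx')-2\cT(\bx)$ now proves the claim when $\norm{\bx}_1=\norm{\bx'}_1=1$. The general case follows by homogeneity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

In the rest of the appendix we put $h=s\lambda$, so that $\lambda h=s\lambda^2$.

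\begin{lem}[Uniform concentration]\label{lem:conc}
There is an event $\cE$, determined by the first half of the sample and of probability at least $1-C/d$, on which the following hold.
\begin{enumerate}
\item[(a)] For all $\btheta$ in the unit ball, $\abs{(\ell-L)(\btheta)-(\ell-L)(\btheta^*)}\le C\lambda h\max\{1,\norm{\btheta-\btheta^*}_1/h\}^{3/2}$.
\item[(b)] For all $\bxi\in\cN$ and $\bx,\bx'\in\{\be_1,\dots,\be_d,\bgamma^*\}$, both $\abs{\nabla(\ell-L)(\bxi)[\bx]}$ and $\abs{\nabla^2(\ell-L)(\bxi)[\bx,\bx']}$ are at most $C\lambda$.
\item[(c)] Every entry of $\hat\bGamma-\bGamma$ is at most $C\lambda$ in absolute value, where $\bGamma=\bbE\hat\bGamma$.
\end{enumerate}
\end{lem}

\begin{proof}
We use the contraction inequality of \citet{maurer2016}. If the functions $\Psi_i:\bbR^m\to\bbR$ are $C$-Lipschitz, and $\varepsilon_i$ and $\varepsilon_{iq}$ are independent fair signs, then for any family of vectors $\bm a_i(\btheta)\in\bbR^m$,
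\[
\bbE\sup_{\btheta}\sum_i\varepsilon_i\Psi_i\{\bm a_i(\btheta)\}\le\sqrt2\,C\,\bbE\sup_{\btheta}\sum_{i,q}\varepsilon_{iq}a_{iq}(\btheta).
\]
Suppose that, for each trajectory, $\Psi_{\btheta}$ is a $C$-Lipschitz function of a bounded number of linear forms in $\btheta-\btheta^*$, whose coefficient vectors are bounded in $L_\infty$ norm. The expected $L_\infty$ norm of a randomly signed average of $n/2$ such vectors is at most $C\lambda$. By symmetrization and contraction, the largest empirical deviation of $\Psi_{\btheta}-\Psi_{\btheta^*}$ over $\norm{\btheta-\btheta^*}_1\le\varrho$ has expectation at most $C\varrho\lambda$. Changing one trajectory changes this deviation by at most $C\varrho/n$. By McDiarmid's inequality, for $x\ge1$ it is at most $Cx\varrho\lambda$ with probability at least $1-d^{-x^2}$.

For (a), take $\Psi=l$, $\varrho=2^ih$ and $x=2^{i/2}$, and use a union bound over $i\ge0$. For (b), each of the stated derivatives of $l$ is a function of $\theta_0$, $\bx^\top\bxi$, $\bx'^\top\bxi$ and the $T$ linear predictors. It is bounded and $C$-Lipschitz in these variables, because $\abs{\theta_0}\ge u/2$ and $\sz{\bx},\sz{\bx'}\le C$. Apply the deviation bound with a constant $\varrho$ and $x=2$, use Hoeffding's inequality at $\btheta^*$, and take a union bound over the $O(d^2)$ pairs. Part (c) follows from Hoeffding's inequality and a union bound.
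\end{proof}

Put $\bDelta=\hat\bxi-\bxi^*$, $\bdelta=\hat\bgamma-\bgamma^*$ and $\Ib_1=\nabla^2L(\hat\btheta)$. Expectations below are over a new trajectory, with $(\hat\btheta,\hat\bgamma)$ held fixed.

\begin{lem}\label{lem:pilot}
Let $K$ be large enough, and let $(s+s_w)\lambda\le c_1$ with $c_1$ small enough. On $\cE$, the pilot lies on the hemisphere of $\btheta^*$, $\hat\bxi\in\cN$, and
\begin{gather}
\norm{\hat\btheta-\btheta^*}_2\le C\sqrt s\lambda,\qquad \norm{\bDelta}_1\le Ch,\qquad \norm{\bDelta}_*\le Ch(s^{-1/2}+h),\label{equ:Delta}\\
\norm{\nabla L(\hat\bxi)}_\infty\le C\lambda,\qquad \norm{\Ib_1\hat\bgamma-\be_j}_\infty\le C\lambda(1+\norm{\bdelta}_1),\label{equ:pop}\\
\bbE\sz{\hat\bgamma}^2\le C,\qquad \norm{\bdelta}_*\le C\sqrt{s_w}\,h,\qquad \norm{\bdelta}_1\le Cs_wh .\label{equ:delta}
\end{gather}
\end{lem}

\begin{proof}
By (\ref{equ:gamma}) and Lemma~\ref{lem:conc}(b), the pair $(\btheta^*,\bgamma^*)$ is feasible in (\ref{equ:program}). Hence $\ell(\hat\btheta)\le\ell(\btheta^*)$. Let $\varrho=\norm{\hat\btheta-\btheta^*}_1$. Since $\hat\btheta-\btheta^*$ has at most $3s$ nonzero entries, Assumption~\ref{asp:growth} and Lemma~\ref{lem:conc}(a) give
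\[
\frac\kappa6\lambda h(\varrho/h)^2\le\frac\kappa2\norm{\hat\btheta-\btheta^*}_2^2\le L(\hat\btheta)-L(\btheta^*)\le C\lambda h\max\{1,\varrho/h\}^{3/2}.
\]
Thus $\varrho\le Ch$ and $L(\hat\btheta)-L(\btheta^*)\le C\lambda h$. This proves the first two bounds in (\ref{equ:Delta}) and, for small $c_1$, the claims about the location of $\hat\btheta$. By Taylor's theorem and Lemma~\ref{lem:cubic},
\[
C\lambda h\ge L(\hat\bxi)-L(\bxi^*)\ge\tfrac12\norm{\bDelta}_*^2-Ch^2\norm{\bDelta}_*-Ch^4 .
\]
Since $\lambda h=h^2/s$, the third bound in (\ref{equ:Delta}) follows. The constraints in (\ref{equ:program}) and Lemma~\ref{lem:conc}(b) give (\ref{equ:pop}), after writing $\hat\bgamma=\bgamma^*+\bdelta$.

The vector $\bdelta$ has at most $4s_w$ nonzero entries, so $\norm{\bdelta}_1^2\le4s_w\norm{\bdelta}_2^2\le Cs_w\norm{\bdelta}_*^2$. Both $\hat\bgamma$ and $\bgamma^*$ satisfy the two quadratic constraints in (\ref{equ:program}), so $\norm{\bdelta}_2\le C$ and $\bdelta^\top\hat\bGamma\bdelta\le C$. Lemma~\ref{lem:conc}(c) then gives $\bdelta^\top\bGamma\bdelta\le C+Cs_w\lambda\le C$. With (\ref{equ:gamma}), this proves $\bbE\sz{\hat\bgamma}^2\le C$. Finally, since $\Ib^*\bgamma^*=\be_j$,
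\begin{equation}\label{equ:basic}
\norm{\bdelta}_*^2=\bdelta^\top(\Ib^*-\Ib_1)\hat\bgamma+\bdelta^\top(\Ib_1\hat\bgamma-\be_j)
\le C\,\bbE\{\sz{\bdelta}\sz{\bDelta}\sz{\hat\bgamma}\}+C\lambda\norm{\bdelta}_1+C\lambda\norm{\bdelta}_1^2 .
\end{equation}
The last term is at most $Cs_w\lambda\norm{\bdelta}_*^2\le\norm{\bdelta}_*^2/2$ for small $c_1$. The other two are at most $Ch\norm{\bdelta}_1\le Ch\sqrt{s_w}\norm{\bdelta}_*$. This proves the rest of (\ref{equ:delta}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The claim about $\hat\btheta$ is contained in Lemma~\ref{lem:pilot}. Condition on the first half of the sample, and assume that $\cE$ holds. By (\ref{equ:deriv}) and (\ref{equ:delta}), the variance of $\tilde\theta_j$ is at most $C/n$. Its bias is
\[
B=\Delta_j-\varphi(1),\qquad\text{where }\varphi(y)=\hat\bgamma^\top\nabla L(\bxi^*+y\bDelta).
\]
By Chebyshev's inequality, it suffices to show that $\abs{B}\le C\beta_n$. We have $\varphi(0)=0$, and $\abs{\varphi''}\le Ch^2$ and $\abs{\varphi'''}\le Ch^3$ on $[0,1]$. By Lemma~\ref{lem:pilot},
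\begin{equation}\label{equ:ends}
\varphi'(0)=\Delta_j+\bdelta^\top\Ib^*\bDelta,\qquad \abs{\varphi'(1)-\Delta_j}\le C\lambda h(1+\norm{\bdelta}_1).
\end{equation}

Suppose first that $s_w>s$, so that $k=s$. Since $\abs{\varphi(1)-\varphi'(1)}\le Ch^2$,
\[
\abs{B}\le C(h^2+\lambda h+s_w\lambda h^2)\le Ch^2=Cks\lambda^2 .
\]

Suppose next that $s_w\le s$, so that $k=s_w$ and $\norm{\bdelta}_1\le Ckh\le C$. The trapezoid rule gives $\varphi(1)=\{\varphi'(0)+\varphi'(1)\}/2+O(h^3)$. By (\ref{equ:ends}),
\[
\abs{B}\le\tfrac12\abs{\bdelta^\top\Ib^*\bDelta}+C(\lambda h+h^3).
\]
A Taylor expansion of $\bdelta^\top\nabla L$ yields
\[
\bdelta^\top\Ib^*\bDelta=\bdelta^\top\nabla L(\hat\bxi)-\tfrac12\cT[\bdelta,\bDelta,\bDelta]+O(\norm{\bdelta}_1h^3).
\]
The first term is at most $Ckh\lambda=Cks\lambda^2$ in absolute value. By Lemmas~\ref{lem:cubic} and~\ref{lem:pilot},
\[
\abs{\cT[\bdelta,\bDelta,\bDelta]}\le C\sqrt k\,h^3+Ckh^3(s^{-1/2}+h)\le C\sqrt k\,h^3,
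\]
where we used $k\le s$ and $kh\le1$. Thus $\abs{B}\le C(ks\lambda^2+\sqrt k\,h^3)$. We also have $\norm{\hat\bgamma}_1\le\sqrt{s_w+1}/\kappa\le C\sqrt s$, and so
\[
\abs{B}\le\abs{\Delta_j}+\norm{\hat\bgamma}_1\norm{\nabla L(\hat\bxi)}_\infty\le C\sqrt s\lambda .
\]
The smaller of these two bounds is at most $C\beta_n$.
\end{proof}

\subsection{Proofs of the Remaining Results}

\begin{proof}[Proof of Corollary~\ref{cor:boundary}]
Since $\sqrt n\sqrt s\lambda\ge\sqrt{\log d}\to\infty$, condition (\ref{equ:boundary}) is equivalent to $\beta_n=O(n^{-1/2})$. If it holds, then $ks\lambda=O(1/\sqrt{\log d})\to0$, and Theorem~\ref{thm:upper} applies. It gives the estimator, and it shows that $\tilde\theta_j\pm C(4n^{-1/2}+\beta_n)$ has coverage at least $0.9$ for large $n$. If (\ref{equ:boundary}) fails, then $\sqrt n\min(\beta_n,\lambda)\to\infty$ along a subsequence. Theorem~\ref{thm:lower} then excludes both the estimator and the CI.
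\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We have $\sqrt n\beta_n\to0$ and $kh\to0$. Condition on the first half of the sample, on $\cE$. The proof of Theorem~\ref{thm:upper} gives $\sqrt nB\to0$.

We claim that $s_wh^2\to0$. If $s_w\le s$, this follows from $kh\to0$. Otherwise $s_wh^2\le(s_w\lambda)(\beta_n/\lambda)\to0$. Hence $\norm{\bdelta}_2\to0$ by (\ref{equ:delta}), and $\norm{\hat\bgamma}_2$ is bounded away from zero by (\ref{equ:gamma}). By (\ref{equ:deriv}) and (\ref{equ:delta}), the root mean square distance between $\psi_i$ and $\hat\bgamma^\top\nabla l_i(\bxi^*)$ is at most $Ch\to0$. The latter variable has variance at least $\kappa\norm{\hat\bgamma}_2^2$. Thus the variance of $\psi_i$ is bounded away from zero, while $\bbE\psi_i^2\le C$.

Moreover, $\abs{\psi_i}\le C(1+s_wh)=o(\sqrt n)$. Lindeberg's condition follows. So does $\bbE\psi_i^4=o(n)$, which makes $\hat\sigma^2$ consistent for the conditional variance. These bounds are uniform on $\cE$, and the first claim follows.

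If $s_w\le s$, then $\abs{\psi_i-\bgamma^{*\top}\nabla l_i(\bxi^*)}\le Ckh\to0$. Applying this to both halves gives
\[
\bar\theta_j-\theta_j^*=-\frac1n\sum_{i=1}^n\bgamma^{*\top}\nabla l_i(\bxi^*)+o_{\bbP}(n^{-1/2}).
\]
The summands are bounded and centered, and their variance is bounded below by (\ref{equ:gamma}). This proves the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
Now $\bbE\sz{\bx}^2\le C\norm{\bx}_2^2$ for every $\bx$. Lemma~\ref{lem:pilot} and (\ref{equ:ends}) did not use the condition $ks\lambda\le1$. Since $\sz{\hat\bgamma}\le C+\sz{\bdelta}$, the expectation in (\ref{equ:basic}) is at most $C\norm{\bdelta}_2\norm{\bDelta}_2+Ch\norm{\bdelta}_2^2$. Therefore
\[
\kappa\norm{\bdelta}_2^2\le C(\sqrt s+\sqrt{s_w})\lambda\norm{\bdelta}_2+C(s+s_w)\lambda\norm{\bdelta}_2^2 .
\]
For small $c_1$ this gives $\norm{\bdelta}_1\le2\sqrt{s_w}\norm{\bdelta}_2\le C(s+s_w)\lambda\le C$. Hence $\sz{\hat\bgamma}\le C$ and $\abs{\varphi''}\le C\,\bbE\sz{\bDelta}^2\le Cs\lambda^2$. By (\ref{equ:ends}), $\abs{B}\le Cs\lambda^2$. The variance bound is unchanged.
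\end{proof}

\end{document}
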